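# The Price of a Restart in Fast Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— A fast gradient method can be restarted with its momentum parameter $\theta_k$ either kept or reset. We ask what a restart costs in the worst case on convex composite problems, and how much of $\theta_k$ can be kept safely. If $\theta_k$ is kept, $p$ restarts multiply the constant in the $O(1/k^2)$ bound by at most $(4/3)^p$, whatever the restart test. This factor cannot be lowered for any of the three tests of Giselsson and Boyd, as piecewise linear problems in dimension $3p+1$ show. If a fraction $\rho\in[0,1]$ of the weight $\theta^{-2}$ is kept, the growth is exponential exactly when $\rho>1/2$, with base $4\rho^2/(4\rho-1)$. We then propose to rewind the weight to the accumulated step length. We find the exact worst case of this method for all prescribed restart times. Its constant grows linearly in $p$ and is, as $p\to\infty$, one quarter of the constant for a full reset.**

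## I. Introduction

Nesterov's fast gradient method [7] and its proximal versions [3], [13] solve convex composite problems with error at most $2R^2/(k+1)^2$ after $k$ iterations, where $R$ is the initial distance to a solution. The iterates tend to oscillate, and a common cure is to discard the momentum when some test signals an overshoot.

Such a restart must also do something with the parameter $\theta_k$, which decides how quickly momentum builds up again. O'Donoghue and Candès [9] reset it to one. Giselsson and Boyd [5] leave it untouched, as does the "skip" heuristic in [14]. It is shown in [5] that the usual bound then holds with $R^2$ replaced by

$$R^2+\sum_i\left(\|x^{k_i}-x^\star\|_L^2-\|z^{k_i}-x^\star\|_L^2\right), \tag{1}$$

where $k_i$ are the restart iterations and $z^k$ is an auxiliary sequence. The authors argue that the added terms are typically negative when restarts follow non-monotonicity. But (1) depends on the trajectory, and its size is not estimated. Later guarantees for such schemes use extra structure: dimension one [6], strong convexity [1], or assumptions that make the number of restarts finite [2].

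In this paper, we ask how much one restart can cost, and how the cost depends on the part of $\theta_k$ that is kept. For the method in [5], the best constant after $p$ restarts is exactly $(4/3)^pR^2$. The upper bound holds for every test. The matching examples restart only at non-monotonicity, so the sum in (1) can be positive and exponentially large under the tests proposed in [5]. More generally, keeping a fraction $\rho$ of the weight $\theta^{-2}$ leads to exponential growth if and only if $\rho>1/2$.

We also identify a safe amount to keep that adapts to the history of the run. It is the distance the method would have traveled on a linear function of unit slope. With this choice, the error after $k$ iterations and $p$ restarts is at most $(1+\sqrt{p+1})^2R^2/(2k^2)$, for every test. As $p\to\infty$, no rule for $\theta_k$ has a better leading constant over all restart schedules.

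All these bounds are in terms of the restarts that actually occur. We do not estimate how often a given test fires.

### A. Notation

For a positive definite matrix $L$, we let $\|x\|_L^2=x^TLx$, and $\|x\|$ is the Euclidean norm. A convex differentiable function $f$ is 1-smooth w.r.t. $L$ if $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac12\|x-y\|_L^2$ for all $x,y$. We write $\mathrm{prox}_g(y)=\operatorname{argmin}_x\{g(x)+\frac12\|x-y\|_L^2\}$.

## II. Fast gradient method with partial restart

We consider the problem

$$\text{minimize } F(x):=f(x)+g(x)$$

over $x\in\mathbf R^n$, under the following assumption.

*Assumption 1:*

a) The function $f:\mathbf R^n\to\mathbf R$ is convex and 1-smooth w.r.t. $L$.

b) The function $g$ is proper, closed and convex.

c) The function $F$ has a minimizer $x^\star$.

We let $F^\star=F(x^\star)$ and $R=\|x^0-x^\star\|_L$. It is convenient to work with the weight $A_k=\theta_{k-1}^{-2}$. Given a state $(x,z,A)$ with $A\ge0$, define $(x^+,z^+,A^+)=\mathrm{step}(x,z,A)$ by

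$$\begin{aligned}
t&=\tfrac12\big(1+\sqrt{1+4A}\big),\qquad \theta=1/t,\qquad y=(1-\theta)x+\theta z,\\
x^+&=\mathrm{prox}_g\big(y-L^{-1}\nabla f(y)\big),\\
z^+&=x+t(x^+-x),\qquad A^+=t^2=A+t.
\end{aligned}$$

*Algorithm 1:* **Fast proximal gradient method with partial restart**

> Set: $x^0=z^0\in\mathrm{dom}\,g$, $A_0=0$
>
> For $k\ge0$
>
> $\quad(x^{k+1},z^{k+1},A_{k+1})=\mathrm{step}(x^k,z^k,A_k)$
>
> $\quad$if restart test holds
>
> $\qquad$choose a weight $\hat A_k\ge0$
>
> $\qquad(x^{k+1},z^{k+1},A_{k+1})=\mathrm{step}(x^k,x^k,\hat A_k)$

The choice $\hat A_k=A_k$ gives [5, Algorithm 2], and $\hat A_k=0$ gives the full reset of [9]. We write $t_k,\theta_k,y^k$ for the quantities in the accepted step of iteration $k$. Then

$$y^k=x^k+\beta_k(x^k-x^{k-1}),$$

where $\beta_k=0$ at $k=0$ and at restarts, and $\beta_k=(t_{k-1}-1)/t_k$ otherwise. A *run* is a sequence of accepted steps that begins at $k=0$ or at a restart and contains no further restart.

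The change of variables $x\mapsto L^{1/2}x$ preserves the algorithm and the tests used below, so all proofs take $L=I$. In the proofs of upper bounds we also take $x^\star=0$ and $F^\star=0$.

We need a sharpened form of [3, Lemma 2.3]. Refinements of this kind are known, see [12], and we include the short proof.

*Lemma 1:* Suppose that Assumption 1 holds with $L=I$, and let $x^+=\mathrm{prox}_g(y-\nabla f(y))$. Then there is an $s\in\partial F(x^+)$ such that, for all $u$,

$$2\big(F(x^+)-F(u)\big)+\|s\|^2\le\|y-u\|^2-\|x^+-u\|^2. \tag{2}$$

*Proof.* Let $G=y-x^+$ and $d=\nabla f(x^+)-\nabla f(y)$. Since $G-\nabla f(y)\in\partial g(x^+)$, we have $s:=G+d\in\partial F(x^+)$. Convexity and smoothness [8, Theorem 2.1.5] give

$$\begin{aligned}
f(u)&\ge f(y)+\langle\nabla f(y),u-y\rangle,\\
f(y)&\ge f(x^+)+\langle\nabla f(x^+),G\rangle+\tfrac12\|d\|^2,\\
g(u)&\ge g(x^+)+\langle G-\nabla f(y),u-x^+\rangle.
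\end{aligned}$$

Their sum is $F(u)\ge F(x^+)+\langle G,u-x^+\rangle+\frac12\|s\|^2-\frac12\|G\|^2$, which is (2). □

Write $\Phi=2AF(x)$. Apply (2) with $u=(1-\theta)x$, for which $F(u)\le(1-\theta)F(x)$, and with $u=x$. Multiplying by $t^2$ gives

$$\Phi^++\|z^+\|^2\le\Phi+\|z\|^2, \tag{3}$$

$$\Phi^++\|z^+-x\|^2\le 2A^+F(x)+\|z-x\|^2. \tag{4}$$

Inequality (3) is the standard Lyapunov inequality [13]. A restart replaces $z$ by $x$, and (3) alone would allow this to double the bound on the Lyapunov function. The next lemma uses (4) to show that the error and the distance to the solution cannot both be large.

*Lemma 2:* Suppose that Assumption 1 holds, and that a run starts from a state $(x,x,A)$ with $2A(F(x)-F^\star)+\|x-x^\star\|_L^2\le R_0^2$, where $R_0\geq 0$. Then every state $(x,z,A)$ of the run has $r:=\|x-x^\star\|_L\le R_0$, and

$$2A\big(F(x)-F^\star\big)\le4r(R_0-r)\qquad\text{if } r\ge R_0/2.$$

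*Proof.* The case $R_0=0$ follows from (3), so we scale to $R_0=1$. By (3), $\Phi+\|z\|^2\le1$ throughout the run. Since $x^+=(1-\theta)x+\theta z^+$, we also have $r\le1$. Let $\xi=1-r$. We show by induction that $r\ge1/2$ implies

$$\Phi\le4\xi(1-\xi),\qquad \Phi+\|z-x\|^2\le4\xi(1-\xi)+\xi^2. \tag{5}$$

At the start, $z=x$ and $\Phi\le1-r^2\le4\xi r$, so (5) holds.

Consider a step with $r^+\ge1/2$, and let

$$\zeta=1-r^+,\qquad P=\langle x^+-z^+,x^+\rangle/r^+ .$$

Suppose first that $P\le\zeta$. Then $\|z^+\|\ge r^+-\zeta\ge0$, so $\Phi^+\le1-(r^+-\zeta)^2=4\zeta(1-\zeta)$. Moreover,

$$\Phi^++\|z^+-x^+\|^2=\Phi^++\|z^+\|^2-(r^+)^2+2r^+P\le4\zeta(1-\zeta)+\zeta^2 .$$

Suppose instead that $P>\zeta$. Then $z^+\ne x^+$, so $\theta<1$. With $b=\theta/(1-\theta)$ we have

$$A^+=(1+b)A,\qquad x=x^++b(x^+-z^+).$$

Hence $r\ge r^++bP\ge1/2$. Thus (5) holds before the step, and $0\le\xi\le(1-b)\zeta\le1/2$. The bounds in (5) increase with $\xi$ on $[0,1/2]$, so (4) gives

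$$\begin{aligned}
\Phi^++(1+b)^2\|z^+-x^+\|^2&\le b\Phi+\Phi+\|z-x\|^2\\
&\le4(1-b^2)\zeta(1-\zeta+b\zeta)+(1-b)^2\zeta^2\\
&\le4\zeta(1-\zeta)+(1+b)^2\zeta^2 .
\end{aligned}$$

Since $\|z^+-x^+\|\ge P>\zeta$, both inequalities in (5) hold after the step. □

We can now bound the price of a restart. Define

$$c(\rho)=\begin{cases}1,&0\le\rho\le1/2,\\[2pt] \dfrac{4\rho^2}{4\rho-1},&1/2<\rho\le1.\end{cases}$$

*Theorem 1:* Suppose that Assumption 1 holds, and that Algorithm 1 is run with any restart test and with $\hat A_k=\rho A_k$, where $\rho\in[0,1]$. If $p$ restarts occur in the first $N\ge1$ iterations, then

$$F(x^N)-F^\star\le\frac{c(\rho)^pR^2}{2A_N}. \tag{6}$$

In particular, for $\rho=1$,

$$F(x^N)-F^\star\le\Big(\frac43\Big)^{p}\frac{2R^2}{(N+1)^2}. \tag{7}$$

*Proof.* Suppose that a run starts with $\Phi+\|z\|^2\le R_0^2$. The next run starts with the value $\rho\Phi+r^2$, where $\Phi$ and $r$ belong to the last state of the present run. If $r\le R_0/2$, this value is at most $(\rho+\frac14)R_0^2$ by (3). Otherwise, Lemma 2 applies. In both cases,

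$$\rho\Phi+r^2\le R_0^2\max_{1/2\le q\le1}\{4\rho q(1-q)+q^2\}=c(\rho)R_0^2 .$$

The maximizer is $q=1$ for $\rho\le1/2$, and $q=2\rho/(4\rho-1)$ otherwise. Induction over the runs and (3) give (6). For $\rho=1$, the relations $A_1=1$ and $\sqrt{A^+}\ge\sqrt A+\frac12$ give $A_N\ge(N+1)^2/4$, and (7) follows. □

*Remark 1:* Unlike (1), the bound (7) involves the trajectory only through $p$. It is also useful when the restarts never cease. For instance, if consecutive restart times at least double, the method in [5] converges at the rate $O(N^{-\log_23})$.

## III. Worst cases for the restart conditions

One may hope that a well-chosen test avoids the factor $c(\rho)$. With $G^k=y^k-x^{k+1}$, the three tests in [5] are:

T1: $F(x^{k+1})>F(x^k)$

T2: $\langle LG^k,x^{k+1}-x^k\rangle>0$

T3: $\langle LG^{k-1},x^{k+1}-x^k\rangle>\frac12\|G^{k-1}\|_L^2$

Here $x^{k+1}$ and $G^k$ come from the tentative step, and T1 is applied to the full objective. In [5], T3 is skipped directly after a restart. This makes no difference below.

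*Theorem 2:* Let $\rho\in(1/2,1]$, $p\ge0$ and $\varepsilon\in(0,1)$, and fix one of T1, T2 and T3. There are a convex piecewise linear $g:\mathbf R^{3p+1}\to\mathbf R$, a minimizer $x^\star$, a point $x^0\neq x^\star$ and an integer $N$ with the following property. For $f=0$, $L=I$ and $\hat A_k=\rho A_k$, Algorithm 1 restarts exactly $p$ times in its first $N$ iterations, and

$$F(x^N)-F^\star\ge(1-\varepsilon)\,c(\rho)^pR^2\max\Big\{\frac1{2A_N},\frac2{N^2}\Big\}.$$

The example consists of $p+1$ stages on increasingly long time scales. In stage $i$, a coordinate $u_i$ slides down a gentle slope from height $h$, and is restarted at the maximizer found in the proof of Theorem 1. At the bottom, a wall turns its velocity into the next coordinate, which coasts up to a height of nearly $\sqrt{c(\rho)}\,h$. Two coordinates of negligible size control the test: $v_i$ hides the climb of $u_i$, and $w_i$ triggers the restart.

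*Proof.* **Preliminaries.** We prescribe the restart times and the vectors $G^l$, whose entries we call forces. The steps $x^{l+1}=y^l-G^l$ are then proximal steps provided that $G^l\in\partial g(x^{l+1})$. Since $f=0$, the subgradient inequality shows that T3 implies T1, and T1 implies T2. So no test fires at iteration $l$ if

$$\langle G^l,x^{l+1}-x^l\rangle\le0. \tag{8}$$

Let $u$ be a coordinate of $x$, and let $\tilde u$ be the same coordinate of $z$. A step with force $\gamma$ gives

$$\tilde u^+=\tilde u-t\gamma,\qquad u^+-u=-\theta(u-\tilde u)-\gamma,\qquad A^+(u^+-\tilde u^+)=A(u-\tilde u+t\gamma). \tag{9}$$

We use three consequences of (9).

(a) If $u\ge\tilde u$ and all later forces are nonnegative, then $u\ge\tilde u$ persists and $u$ is nonincreasing, also across restarts.

(b) Without force, $u$ moves monotonically towards $\tilde u$, and a restart stops it.

(c) Under a constant force $\gamma$, from index $j$ to index $l$ of one run,

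$$\begin{aligned}
\tilde u^l&=\tilde u^j-\gamma(A_l-A_j),\\
A_l(u^l-\tilde u^l)&=A_j(u^j-\tilde u^j)+\tfrac\gamma2\big(A_l^2-A_j^2+O(A_l^{3/2})\big).
\end{aligned} \tag{10}$$

The last formula follows by summing $2At=(A^+)^2-A^2-t^2$.

**One slide.** Let $c=c(\rho)$, $r_*=2\rho/(4\rho-1)\in[2/3,1)$ and $s_*=2(1-r_*)$. Start from a fixed state at index $j$ with $\tilde u^j=h>0$. Apply the force $\gamma$, and let $\gamma\to0$. By (10),

$$\gamma A_l/h\to s>0\quad\Longrightarrow\quad u^l/h\to1-s/2. \tag{11}$$

Restart at the first $k\geq j$ with $\gamma A_k\ge s_*h$, so that $u^k/h\to r_*$. Let $s_0=\rho s_*$. After the restart, (10) shows that $\gamma A_l/h\to s$ implies

$$u^l/h\to U(s):=r_*-\frac{(s-s_0)^2}{2s},\qquad \tilde u^l/h\to\tilde U(s):=r_*-(s-s_0).$$

The function $U$ decreases strictly to $-\infty$ on $[s_0,\infty)$. Also $\tilde U\le U$, and

$$2sU(s)+\tilde U(s)^2=2s_0r_*+r_*^2=c .$$

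For $\eta\in[0,1/2]$, let $H(\eta)$ be the value of $U-\tilde U$ at the point where $U=\eta$. Then $H$ is continuous and $H(0)=\sqrt c$.

Fix $q\in(1,\sqrt c)$. Choose a large integer $M$ and a small $\delta\in(0,1/2)$ so that, with $\alpha=\pi/(2M)$,

$$(\cos\alpha)^MH(\eta)>q\qquad\text{for all }\eta\in[0,\delta]. \tag{12}$$

**The stages.** The coordinates are $u_0,\dots,u_p$, $v_1,\dots,v_p$ and $w_0,\dots,w_{p-1}$. Initially $u_0=1$, and all others are zero. The objective is

$$g=\sum_{i=0}^p\Big(\gamma_i\max\{u_i,a_i\}+\max\{\psi_i(u_i,u_{i+1}),\varphi_i(v_i)\}+\chi_i(w_i)\Big),$$

where $\psi_i,\varphi_i,\chi_i$ are nonnegative, convex and piecewise linear, and $\varphi_0=\psi_p=\chi_p=0$.

Stage 0 starts at index $0$, with $a_0=0$ and $h_0=1$. Stage $i\ge1$ starts at an index $j$ where

$$u_i^j=a_i\in[0,\delta/2),\qquad \tilde u_i^j=h_i\ge q^i, \tag{13}$$

and $u_i$ has stayed in $[0,a_i]$ until then. We construct the stages in order and drop the subscript $i$. All limits are for $\gamma\to0$, with the earlier stages fixed.

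From index $j$, the force on $u$ is $\gamma$. If $i<p$, we restart at the index $k$ defined above, and let $m>k$ be the first index with $u^m\le\delta$. Then $(u^m-\tilde u^m)/h\to H(\delta/h)$. The displacements of $u$ near the indices $k$ and $m$ are $O(\sqrt\gamma)$. If $i=p$, we do not restart, and we stop at the first $N\geq j$ with $\gamma A_N\ge h$.

**The wall ($i<p$).** We work in the plane of $(u_i,u_{i+1})$. For $l=0,\dots,M$, let

$$d_l=(-\cos l\alpha,\ \sin l\alpha),\qquad n_l=(\sin l\alpha,\ \cos l\alpha),$$

so that $\langle n_l,d_{l'}\rangle=\sin((l'-l)\alpha)$. Let $P_l$ be the position at index $m+l$, and let $\Delta_l$ be the displacement leading to it. The vector $\Delta_0$ is a positive multiple of $d_0$. For $l\ge1$, define $\Delta_l$ as the orthogonal projection of $\beta_{m+l-1}\Delta_{l-1}-(\gamma,0)$ onto the line spanned by $d_l$. Then $\Delta_l$ is a nonnegative multiple of $d_l$, and

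$$\beta_{m+l-1}\cos\alpha\,\|\Delta_{l-1}\|\le\|\Delta_l\|\le\|\Delta_{l-1}\|+\gamma .$$

The force in this step is $(\gamma,0)-\nu_ln_l$, with $0\le\nu_l=O(\sqrt\gamma)$. Its inner product with $\Delta_l$ is nonpositive.

Now $d_M=(0,1)$, and every step satisfies $z^+-x^+=(t-1)(x^+-x)$. During the turn, the coefficients $\beta$ and the ratios of the values of $t$ tend to one. By (12), the next stage therefore satisfies (13) at index $m+M$ when $\gamma$ is small. The coordinate $u_i$ is then at rest in $(\delta/2,\delta]$, and it receives zero force from then on.

Let $K=\max\{\gamma,\nu_1,\dots,\nu_M\}=O(\sqrt\gamma)$, and define

$$\psi(P)=K\max\big\{0,\ \max_{1\le l\le M}\langle n_l,P_l-P\rangle\big\}.$$

The signs of $\langle n_l,d_{l'}\rangle$ show that $\psi$ vanishes at $P_0,\dots,P_M$. Since each $n_l$ has nonnegative entries, $\psi$ vanishes on every set $P_l+\mathbf R^2_+$. Consequently $-\nu_ln_l\in\partial\psi(P_l)$. At all later iterates we have $u_{i+1}\ge a_{i+1}$, and $-\gamma n_M=(-\gamma,0)$ is a subgradient of $\psi$ that cancels the slope of $u_i$.

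**The mask ($i\ge1$).** Let $j_1\geq j$ be the first index at which $u$ would exceed $\delta$ without force. It does not depend on $\gamma$, and $u^{j_1}>\delta$ for small $\gamma$. By (9) and (a), $u$ first rises and then falls. For $i<p$, it follows that $u^l>\delta$ for $j_1\le l<m$.

Let $j_2\geq j$ be the first index with $A_{j_2}\ge\gamma^{-3/4}$. By (10), $u^{j_2}\ge\tilde u^{j_2}$ for small $\gamma$, so $u$ does not rise after $j_2$.

Apply a constant force $\mu>0$ to $v$ in the iterations $0,\dots,j_1$. We fix $\mu$ before $\gamma$, with $\mu\sum_{l\le j_1}t_l<\delta/2$. Let

$$\lambda=\frac{v^j-\tilde v^j}{\tilde u^j-u^j}>0.$$

Apply the force $\gamma/\lambda$ for $j_1<l<j_2$, and zero force afterwards. For small $\gamma$, these forces are nonincreasing in $l$. By (9), the total displacement of $v$ is at most $\delta/2+\gamma A_{j_2}/\lambda<\delta$.

By (a), $\lambda u+v$ is nonincreasing from index $j$ to index $j_2$. The force on $v$ is at least $\gamma/\lambda$ during this period. Hence the joint contribution of $u$ and $v$ to (8) is nonpositive while $u$ rises.

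Let $\varphi$ vanish below $v^{j_2}$. For $l<j_2$, let its slope on $[v^{l+1},v^l]$ be the force on $v$ in iteration $l$, and extend it linearly above $v^0$. This function is convex, and it has the prescribed forces as subgradients.

For $i<p$, we check that the maximum of $\psi$ and $\varphi$ has the required subgradients. At indices $l\le j_1$, we have $\varphi(v^l)\ge\mu^2$ and $\psi=O(\sqrt\gamma)$. At later indices, $\psi=0$. So $\varphi$ attains the maximum at every iterate when $\gamma$ is small. From index $m$ on, both functions vanish, so $\psi$ attains it too. In stage 0, both functions vanish at all iterates.

**The trigger ($i<p$).** Let $j_3\geq j$ be the first index with $A_{j_3}\ge A_k/4$. Apply the force $\kappa=\delta\gamma/h$ to $w$ in the iterations $l<j_3$, and then let it coast. By (10),

$$w^{j_3}-\tilde w^{j_3}\to D:=\delta s_*/8,\qquad \tilde w^{j_3}\to-2D>-\delta.$$

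Let $k'=k$ for T1 and T2, and $k'=k-1$ for T3. Then $w^{j_3}-w^{k'}\to3D/4$. Denote the length of the extrapolation of $w$ at iteration $k'$, before any restart, by $4\Gamma$. It satisfies $\Gamma\sqrt{A_k}\to D/16$, so $\Gamma^2$ is of exact order $\gamma$. Define

$$\chi(w)=\max\{\kappa(w-w^{j_3}),\ 0,\ \Gamma(w^{k'}-w)\}.$$

The forces before iteration $k'$ are subgradients of $\chi$. The tentative step at iteration $k'$ has force $-\Gamma$ and ends at $w^{k'}-3\Gamma$.

For the moment, omit the terms of later stages. In the iterations $k-2$ and $k-1$, and in the tentative step at iteration $k$, the only force outside $w$ is then the force $\gamma$ on $u$. It contributes $O(\gamma^{3/2})$ to each test.

For T1 and T2, the tentative step at iteration $k$ increases $g$ by $3\Gamma^2-O(\gamma^{3/2})>0$, so the test fires. After the restart, $w$ rests at $w^k$.

For T3, the test fails strictly at iteration $k-1$, since $G^{k-2}$ has no $w$-component and $u$ is falling. In the tentative step at iteration $k$, $w$ moves by $-(3\beta-1)\Gamma$, where the momentum coefficient $\beta$ tends to one. The left side of T3 minus its right side is

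$$(3\beta-\tfrac32)\Gamma^2-O(\gamma^{3/2})>0,$$

so the test fires. After the restart, $w$ is pushed upwards by the force $-\Gamma$ in two steps, and then enters the interval where $\chi=0$. These steps raise $\tilde w$ from $w^k$ by $\Gamma(t_k+t_{k+1})\to\sqrt\rho\,D/8<3D/4$. By (b), $w$ stays in that interval from then on.

**Conclusion.** Each new stage adds terms whose Lipschitz constants are as small as we please, if first $\mu$ and then $\gamma$ is chosen small. Its auxiliary coordinates also move arbitrarily little before the stage begins. Adding a convex $\ell$-Lipschitz term changes a proximal point by at most $\ell$. The finitely many strict test inequalities of the earlier stages can therefore be preserved.

At every other iteration, (8) holds by the signs recorded above. So the algorithm follows the constructed trajectory and restarts exactly $p$ times.

Let $x^\star$ be $x^N$ with $u_p$ replaced by $a_p$. The subgradients found above give $0\in\partial g(x^\star)$, and $R^2\le1+3p\delta^2$. By (11) with $s=1$, as $\gamma_p\to0$,

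$$2A_N\big(g(x^N)-g(x^\star)\big)=2A_N\gamma_p(u_p^N-a_p)\to h_p^2-2h_pa_p>(1-\delta)q^{2p}.$$

The length of the last run tends to infinity while the earlier runs are fixed, so $4A_N/N^2\to1$. Taking $q$ close to $\sqrt c$ and $\delta$ small completes the proof. □

*Remark 2:* For T2 and T3, Theorem 2 also holds for smooth unconstrained problems. Take as $f$ the Moreau envelope of $g$, which is 1-smooth, and drop the nonsmooth term. Gradient steps on $f$ are proximal steps on $g$, so the iterates and these two tests are unchanged. The final error decreases by $\gamma_p^2/2$, which is negligible.

## IV. Rewinding the momentum parameter

Halving the weight avoids exponential growth, but it discards a lot after a short run. We now let the retained weight depend on the past. Define the *accumulated step length* by $S_{-1}=S_0=0$ and

$$S_{k+1}=S_k+1+\beta_k(S_k-S_{k-1}).$$

This is the distance that the accepted steps would cover on a linear function of unit slope. We call the choice $\hat A_k=S_k$ *rewinding*. It requires one scalar recursion and no further knowledge of the problem.

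The analysis needs some facts about a single run. For a run from index $j$ to index $e$, we let $A_j$ denote the weight with which it starts.

*Lemma 3:* Consider a run from $j$ to $e$. Let $D_j=0$ and $D_l=(t_{l-1}-1)(S_l-S_{l-1})$ for $j<l\le e$. Let $\sigma_l=A_l-2D_l$. Then $S_l-A_l+D_l$ is constant along the run, and for $j\le l<e$,

$$A_{l+1}D_{l+1}=A_l(D_l+t_l),\qquad \sigma_{l+1}=(1-\theta_l)\sigma_l+1\ \ge\ 1+\frac{(t_l-1)^2}{2t_l}.$$

*Proof.* We have $S_{l+1}-S_l=1+\theta_lD_l$, and hence $D_{l+1}=(1-\theta_l)(D_l+t_l)$. The identities follow from $A_l=(1-\theta_l)A_{l+1}=t_l(t_l-1)$.

At the start, $\sigma_j=t_j(t_j-1)\ge(t_j-1)/2$. If $\sigma_l\ge(t_l-1)/2$, the recursion gives the stated lower bound on $\sigma_{l+1}$. That bound is at least $t_l/2$, and $t_{l+1}\le t_l+1$ within a run, so the induction continues. □

The proof of the next theorem adds weighted copies of (2), in the manner of performance estimation [4]. The weights make all inequalities tight on a linear problem over a half-line, the example used in [11] for methods without restart.

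*Theorem 3:* Suppose that Assumption 1 holds, and that Algorithm 1 is run with any restart test and with $0\le\hat A_k\le S_k$ at every restart. Then, for all $N\ge1$,

$$F(x^N)-F^\star\le\frac{R^2}{4S_N} \tag{14}$$

and

$$2S_N\big(F(x^N)-F^\star\big)+\|x^N-x^\star\|_L^2\le R^2. \tag{15}$$

If the restart times and weights are prescribed in advance, then for each $N$ a one-dimensional problem attains (14).

*Proof.* **The weights.** Fix $N$ and $\gamma\in[0,1/(2S_N)]$, and set $\beta_N=0$. Let

$$r_k=1-\gamma S_k\ge\tfrac12,\qquad q_k=r_{k+1}+\gamma=r_k+\beta_k(r_k-r_{k-1}).$$

Define $h_{N-1}=1$, $h_{k-1}=1+\beta_kh_k$, and $B_k=\sum_{l<k}h_l$. Whenever $\beta_j=0$, we have $B_j=S_j$, since both equal $\sum_{0\le l\le m<j}\beta_{l+1}\cdots\beta_m$. Let

$$a_k=B_{k+1}/q_k,\qquad b_k=B_k/r_k .$$

Since $q_k\le r_k$, we have $a_k\ge b_k\ge0$.

At iteration $k$, add (2) with $u=0$ and weight $a_k-b_k$ to (2) with $u=x^k$ and weight $b_k$. Let $\eta=\gamma/r_{k+1}$. From $\langle s,x^{k+1}\rangle\ge F(x^{k+1})$ we get

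$$\|s\|^2\ge2\eta F(x^{k+1})-\eta^2\|x^{k+1}\|^2 .$$

Since $a_k(1+\eta)=b_{k+1}$, it follows that $2b_{k+1}F(x^{k+1})-2b_kF(x^k)\le Q_k$, where

$$\begin{aligned}
Q_k={}&(a_k-b_k)\big(\|y^k\|^2-\|x^{k+1}\|^2\big)\\
&+b_k\big(\|y^k-x^k\|^2-\|x^{k+1}-x^k\|^2\big)+\frac{a_k\gamma^2}{r_{k+1}^2}\|x^{k+1}\|^2 .
\end{aligned}$$

Summing gives $2b_NF(x^N)\le Q:=\sum_{k<N}Q_k$.

**The quadratic form.** After $y^k$ is substituted, the only mixed terms in $Q$ are $2C_k\langle x^{k-1},x^k\rangle$. Here $C_N=b_{N-1}$ and, for $0<k<N$,

$$C_k=b_{k-1}+\beta_kb_k-\beta_k(1+\beta_k)a_k .$$

Hence, for some scalars $d_k$,

$$Q=\sum_{k=0}^Nd_k\|x^k\|^2-\sum_{k=1}^NC_kr_{k-1}r_k\Big\|\frac{x^k}{r_k}-\frac{x^{k-1}}{r_{k-1}}\Big\|^2 . \tag{16}$$

To find $d_k$, take scalar variables and evaluate $\frac12\partial Q/\partial x^k$ at the point $x^l=r_l$, $l=0,\dots,N$. By (16), the result is $d_kr_k$. Using $a_kq_k-b_kr_k=h_k$, the contributions of $Q_{k-1}$, $Q_k$ and $Q_{k+1}$, when present, are

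$$\gamma b_k-h_{k-1},\qquad(1+\beta_k)h_k-\gamma b_k,\qquad-\beta_{k+1}h_{k+1}.$$

Thus $d_0=1$, $d_k=0$ for $0<k<N$, and $d_N=(\gamma b_N-1)/r_N$. If all $C_k\ge0$, we obtain

$$2b_NF(x^N)\le R^2+d_N\|x^N\|^2 .$$

This is (14) for $\gamma=1/(2S_N)$, and (15) for $\gamma=0$.

**The sign of $C_k$.** Only the case $\beta_k>0$ needs proof. Then $j<k<e$ for a run from $j$ to $e$, where $e$ is the next restart index or $N$, whichever comes first. Write

$$\tau=t_{k-1}>1,\quad t=t_k,\quad A=A_k=\tau^2=t^2-t,\quad D=D_k,\quad Z=A_e-A.$$

Backward induction from $h_{e-1}=1$ gives $h_l=t_l(1-A_l/A_e)$ along the run. By Lemma 3, $B_l-A_l+A_lD_l/A_e$ is then constant along the run. Its value is $S_j-A_j$, which is nonnegative by hypothesis. Therefore

$$B_k\ge A(A_e-D)/A_e. \tag{17}$$

Let $\sigma=1+(\tau-1)^2/(2\tau)$. This expression increases with $\tau\geq1$, so Lemma 3 gives $\sigma_k,\sigma_e\ge\sigma$. The same lemma and $S_j\ge A_j$ give $2S_N-S_k\ge2S_e-S_k\ge Z+D+\sigma$. Hence $\omega:=1-\gamma D/r_k$ satisfies

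$$\frac{Z+\sigma}{Z+D+\sigma}\le\omega\le1.$$

Since $A_e-D=Z+D+\sigma_k$, we conclude that

$$(A_e-D)\,\omega-Z\ge\sigma. \tag{18}$$

Next, we have

$$r_{k-1}=r_k\frac{\tau-\omega}{\tau-1},\qquad q_k=r_k\frac{t-1+\omega}{t},$$

$$B_{k-1}=B_k-1-(\tau-1)\frac Z{A_e},\qquad B_{k+1}=B_k+t\frac Z{A_e}.$$

Multiplying $C_k$ by the positive number $r_k(\tau-\omega)(t-1+\omega)/\beta_k$ therefore gives

$$\begin{aligned}
&t(t-1+\omega)B_{k-1}+(\tau-\omega)(t-1+\omega)B_k-(t+\tau-1)(\tau-\omega)B_{k+1}\\
&\qquad=\Big(\omega B_k-\frac{AZ}{A_e}\Big)(2\tau+t-\omega)-\frac A{A_e}(A+t\omega)\\
&\qquad\ge\frac A{A_e}\Big(\sigma(2\tau+t-1)-\tau^2-t\Big)\ \ge\ 0 .
\end{aligned}$$

The first inequality uses (17), (18) and $\omega\le1$. The second uses $\sigma(2\tau+t-1)\ge2\tau+t-1+(\tau-1)^2$. This proves (14) and (15).

**Equality.** Let $\gamma=1/(2S_N)$, $L=1$, $f(x)=\gamma Rx$ and $x^0=R$, and let $g$ be the indicator function of $[0,\infty)$. Then $x^k=Rr_k$ for $k\leq N$, and $F(x^N)=R^2/(4S_N)$. □

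*Corollary 1:* Suppose that Assumption 1 holds, and that Algorithm 1 is run with any restart test and with $\hat A_k=S_k$. If $p$ restarts occur in the first $N\geq1$ iterations, then

$$F(x^N)-F^\star\le R^2\min\Big\{\frac1{4N},\ \frac{(1+\sqrt{p+1})^2}{2N^2}\Big\}.$$

*Proof.* The first bound follows from (14) and $S_N\ge N$. For the second, consider a run from $j$ to $e$, and let $y=\sqrt{S_j/A_e}\in[0,1)$. By Lemma 3, $2S_e=A_e+\sigma_e$, and $A_l\sigma_l$ increases along the run from its initial value $S_j^2$. Hence $2S_e\ge A_e(1+y^4)$. It follows that

$$\sqrt{2(S_e-S_j)}\ge\sqrt{A_e}\,(1-y^2)$$

and

$$\sqrt{2S_e}-\sqrt{2S_j}\ge\frac{\sqrt{A_e}\,(1-y^2)^2}{\sqrt{1+y^4}+\sqrt2\,y}\ge\sqrt{A_e}\,(1-y)^2 .$$

The two right-hand sides add up to $2(\sqrt{A_e}-\sqrt{A_j})\ge e-j$. Sum over the at most $p+1$ runs and apply the Cauchy–Schwarz inequality. This gives $N\le(1+\sqrt{p+1})\sqrt{2S_N}$, and (14) finishes the proof. □

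*Remark 3:* By (15), rewinding never lifts the Lyapunov function in (3) above its initial value $R^2$. No larger weight has this property on all problems. On the linear problem above with a small $\gamma$, a restart with weight $\hat A_k$ gives the value $R^2\big(1+2\gamma(\hat A_k-S_k)+O(\gamma^2)\big)$.

*Remark 4:* Without restarts, worst cases of the form (14) were found numerically in [11]. See [10] for an analytical treatment with rational momentum coefficients. We claim no novelty for the case without restarts. The point of Theorem 3 is that the formula survives arbitrary restarts, although $\beta_k$ may jump from zero to nearly one in a single iteration. Theorem 2 shows that it does not survive if all of the weight is kept.

## V. Comparison of the restart rules

We compare three rules through the constant $C$ in the bound $F(x^N)-F^\star\le CR^2/N^2$. The bound is required to hold for all problems satisfying Assumption 1, all $N$, and all schedules with at most $p$ restarts.

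### A. Keeping the weight

By Theorems 1 and 2, the best constant is $2(4/3)^p$. This remains true if the restarts must come from any one of T1, T2 and T3.

### B. Resetting the weight

By Lemma 3, a run of length $n$ that starts with weight zero adds $(A_e+\sigma_e)/2$ to $S_N$, where $0\le\sigma_e\le n$. This amount is at least $n^2/8$, and it is asymptotic to $n^2/8$. Theorem 3 thus gives the constant $2(p+1)$, and long runs of equal length show that it is the best one.

### C. Rewinding the weight

Corollary 1 gives the constant $(1+\sqrt{p+1})^2/2$, which is asymptotic to $p/2$.

No rule for $\hat A_k$ has a better leading term. To see this, restart every $n$ iterations and let $N=(p+1)n$. Since $\beta_k\le1$, every rule has $S_N\le\bar S:=(p+1)n(n+1)/2$. On the linear problem with $\gamma=1/(2\bar S)$, the error is at least

$$\frac{R^2}{4\bar S}=\frac{(p+1)R^2}{2N(N+p+1)}.$$

Letting $n\to\infty$ gives $C\ge(p+1)/2$.

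TABLE I. THE CONSTANT $C$ FOR $p$ RESTARTS.

| $p$ | keep [5] (exact) | reset [9] (exact) | rewind (upper bound) | any rule (lower bound) |
|---|---|---|---|---|
| 1 | 2.67 | 4 | 2.92 | 1 |
| 3 | 4.74 | 8 | 4.5 | 2 |
| 7 | 14.98 | 16 | 7.33 | 4 |
| 8 | 19.98 | 18 | 8 | 4.5 |
| 24 | 1993 | 50 | 18 | 12.5 |

Table I evaluates these formulas. Keeping $\theta_k$ has a smaller worst-case constant than resetting it for one to seven restarts, and a larger one from eight restarts on. Rewinding improves on both from three restarts on.

## VI. Conclusions

On convex composite problems, a restart that keeps the momentum parameter costs a factor of exactly $4/3$ in the worst-case constant, also when it is triggered by non-monotonicity. For rules that keep a fixed fraction of the weight, the exponential cost disappears precisely when that fraction is at most one half. Rewinding the weight to the accumulated step length is safe under every test. Its worst case is known exactly for prescribed restart times, and its constant has the best possible leading term as the number of restarts grows.
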